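# Agnostic Learning from Oblivious Continuous-Time Streams: Between the Batch and Online Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may query a continuous-time stream $S$ times can simulate $S$ rounds of discrete-time online learning. We show that on *oblivious* streams, with no stationarity assumption, $S$ queries can be worth far more than $S$ rounds. Our results hold over countable instance spaces and use a data-independent query schedule that zooms in on a random instant.

For square loss, with hypotheses in $[-1,1]$ and labels in $[-2,2]$, we determine the minimax regret per unit time of every class, up to logarithmic factors and an additive term of order $1/S$ plus the ordinary Rademacher complexity. If that complexity is $\tilde O(S^{-1/2})$ and the sequential dimension at scale $\alpha$ grows as $\alpha^{-q}$ with $q>2$, the regret over horizon $T$ is $\tilde\Theta(T\cdot S^{-\min\{2/(q+2),\,1/(q-1)\}})$. This is polynomially below the discrete-time rate $T\cdot S^{-1/q}$.

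For binary classification, we consider a learner that must be in service for only a fraction $\tau$ of the time. Its optimal excess error over the best hypothesis on the whole stream is $\min\{1,\sqrt{(\mathsf{VC}+\tau\cdot\mathsf{Ldim})/S}\}$, up to factors polylogarithmic in $2/\tau$. Our predictors come from a minimax argument, and we make no claim of computational efficiency.

## 1 Introduction

A deployed model often processes a stream that its owner can inspect only occasionally. Devulapalli, Wu, Grama and Szpankowski [1] asked how many inspections are needed to compete with the best hypothesis in a class $\mathcal H$. For streams fixed in advance, they gave a reduction to discrete time: if $\mathcal H$ admits regret $R(n)$ over $n$ rounds, then $S$ queries give regret $T\cdot R(S)/S$. They also showed that this is tight, up to a logarithm, for binary classification.

This suggests that the number of queries is always dictated by the *sequential* complexity of $\mathcal H$. We show that two different costs are involved. The batch complexity bounds how much of the past must be observed to predict well at a given moment. The sequential complexity bounds how quickly that prediction can become outdated. Separating these costs has two consequences.

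**Part-Time Service.** Suppose that predictions are needed only during a fraction $\tau$ of the horizon, chosen by the learner. Running an online algorithm inside a short window does not suffice, because its guarantee depends on having processed everything before that window. We prove that a sample of batch size, up to logarithms, can replace this entire history.

**Full-Time Service.** Under square loss, a small correction applied at all times can be exchanged for a large correction applied briefly. The fine scales of a class can therefore be learned part-time, even when the learner is charged at every instant. This yields faster rates in the unmodified model of [1].

### 1.1 Main Contributions

Throughout, streams are oblivious and the instance space is countable.

1. For bounded convex Lipschitz losses and countably many labels, we show that $\tilde O(m)$ queries give a part-time learner the average regret of about $m/\tau$ discrete rounds, plus $\tilde O(1)$ times the Rademacher complexity on $m$ points (Theorem 1). The main technical idea is a *surrogate sequence*, on which full observation of the past is no more useful than a small sample (Lemma 2).

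2. For square loss, with hypotheses in $[-1,1]$ and labels in $[-2,2]$, we bound the oblivious minimax regret of every class above and below by one explicit sequential quantity. The bounds match up to logarithms, the Rademacher complexity and $1/S$ (Theorems 2 and 3). If the batch and sequential exponents are $p$ and $q$, with $2\le p\le q$ and $q>2$, the regret is
$$\tilde O\big(T\cdot S^{-1/\max\{p,\;1+q/2,\;q-1\}}\big).$$
This improves polynomially on the reduction of [1] whenever $p<q$. It is tight for every such class when $p\le\max\{1+q/2,q-1\}$, and for some class otherwise (Corollary 2).

3. For binary classes, the part-time excess error is $\tilde\Theta(\min\{1,\sqrt{(\mathsf{VC}+\tau\cdot\mathsf{Ldim})/S}\})$ (Corollary 1 and Theorem 3). This connects the Littlestone rate of [1], at $\tau=1$, to the VC rate of batch learning.

### 1.2 Related Work

The update-and-deploy protocol is due to Devulapalli and Hanneke [2], and its agnostic theory to [1]. Discrete-time rates were established for classification in [3, 4] and for square loss in [5]. We use the gapped sequential dimension of Jia, Polyanskiy and Rakhlin [7]. A lower bound of the form $n^{-1/(p-1)}$ appears for i.i.d. regression in Rakhlin, Sridharan and Tsybakov [6]. Our lower bound runs a related calculation along a tree, against adaptive queries. In selective learning [14], the learner also chooses when to predict, but it sees all past data and competes on its own window.

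Our schedule has the structure of merge-and-reduce sampling [8], whose robustness under fresh randomness was observed in [9]. By contrast, a single uniform sample of an adaptive sequence needs size governed by the Littlestone dimension [4]. Approximating a process by one with limited memory is a classical idea; see [10]. The regression proof also uses algorithmic chaining [11], multiplicative updates on excess losses [12], and label-efficient sampling [13].

## 2 Problem Setup

Let $\mathcal X$ be a countable instance space, $\mathcal Y$ a label space, and $I$ a compact interval of predictions. Countability is used only for measurability. The class $\mathcal H\subset I^{\mathcal X}$ is nonempty. The loss $\ell:I\times\mathcal Y\to[0,\infty)$ is bounded, and is convex and continuous in its first argument. We focus on two cases:

- *Classification:* $\mathcal H\subset\{0,1\}^{\mathcal X}$, $\mathcal Y=\{0,1\}$, $I=[0,1]$ and $\ell(a,y)=|a-y|$.
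- *Square loss:* $\mathcal H\subset[-1,1]^{\mathcal X}$, $\mathcal Y=I=[-2,2]$ and $\ell(a,y)=(a-y)^2$.

A stream is a measurable map $t\mapsto(X_t,Y_t)$ on $[0,T)$, fixed in advance. The learner deploys a predictor in $I^{\mathcal X}$ and chooses a query time. At that time it sees the current example, may replace its predictor, and chooses the next query time. It may randomize, makes at most $S$ queries, and sees nothing between them. Let $\hat h_t$ be the predictor in force at time $t$.

**Oblivious Minimax Regret.** We define
$$\mathsf{regret}^o_T(\mathcal H,S):=\inf_{\text{learner}}\ \sup_{\text{stream}}\Big\{\mathbb E\int_0^T\ell(\hat h_t(X_t),Y_t)\,dt-\inf_{h\in\mathcal H}\int_0^T\ell(h(X_t),Y_t)\,dt\Big\}.$$
Allowing random streams independent of the learner, as in [1], gives the same value by conditioning on the stream.

**Part-Time Excess Loss.** Here the learner also sets an on/off flag whenever it deploys a predictor. The set $O$ of times at which the flag is on must have length $\tau T$, where $\tau\in(0,1]$. We define
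$$\mathsf{excess}_\tau(\mathcal H,S):=\inf_{\text{learner}}\ \sup_{\text{stream}}\Big\{\frac1{\tau T}\mathbb E\int_O\ell(\hat h_t(X_t),Y_t)\,dt-\inf_{h\in\mathcal H}\frac1T\int_0^T\ell(h(X_t),Y_t)\,dt\Big\}.$$
The comparator is evaluated on the whole stream, and $\mathsf{excess}_1=\mathsf{regret}^o_T/T$.

**Complexity Measures.** Let $R(n)$ be a regret bound that some discrete-time algorithm attains on every sequence of length $n$. By convexity, we may average its predictions and take it to be deterministic. The batch complexity is
$$\mathsf{Rad}_m:=\sup_{x_1,\dots,x_m}\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(x_i),$$
where the $\sigma_i$ are independent uniform signs. The function $m\mapsto m\,\mathsf{Rad}_m$ is nondecreasing and subadditive.

For $\alpha\in\{1,\frac12,\frac14,\dots\}$, let $[h(x)]_\alpha$ be the multiple of $\alpha$ nearest to $h(x)$, with ties broken in a fixed way. An *$\alpha$-gapped tree* is a complete binary tree whose internal nodes carry instances. The two edges leaving a node carry multiples of $\alpha$ in $[-1,1]$ that differ by at least $2\alpha$. The tree is *shattered* if, for each root-to-leaf path, some $h\in\mathcal H$ has $[h(x)]_\alpha$ equal to the chosen edge value at every node $x$ of the path.

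Let $D_\alpha$ be the supremum of the depths of shattered trees. Up to logarithms and constant changes of scale, this is the sequential fat-shattering dimension [7]. Our square-loss rates are expressed through
$$\varphi_S:=\sup_\alpha\ \min\Big\{\alpha,\ \Big(\frac{\alpha^4D_\alpha}{S}\Big)^{1/3},\ \frac{D_\alpha}{S}\Big\}.\tag{1}$$
The letter $C$ denotes universal constants.

## 3 Main Results

We begin with the query schedule. Fix integers $m\ge1$ and $J\ge0$, and let $n:=m4^J$. For $0\le j\le J$, split $[n]$ into $4^j$ equal intervals, called *level-$j$ windows*. Let $\mathrm{lev}(k,s)$ be the largest $j$ for which $k$ and $s$ share a level-$j$ window.

---
**Algorithm 1** Zooming Queries

1. Split $[0,T)$ into $n$ equal epochs and draw an independent uniform time in each. Let $z_s=(x_s,y_s)$ be the example at the time drawn in epoch $s$.
2. Draw independent *coins* $\xi_{k,j}\sim\mathrm{Bernoulli}(1/4)$ for $k\in[n]$ and $0\le j<J$.
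3. Set $A_J:=[n]$ and $A_j:=\{k\in A_{j+1}:\xi_{k,j}=1\}$.
4. Draw a *focus* $s^*$ uniformly from $[n]$.
5. Query $z_k$ for every $k$ in $Q:=\{k:k\in A_{\mathrm{lev}(k,s^*)}\}$.

---

A level-$j$ window contains $m$ elements of $A_j$ in expectation. Thus the algorithm spends about $m$ queries on each of the $J+1$ nested windows around the focus. Define
$$M_s^j:=\{k<s:\ k\in A_{\min\{j,\mathrm{lev}(k,s)\}}\},\qquad M_s:=M_s^J.$$
If $a$ is the first epoch of the level-$j$ window containing $s$, then
$$M_{s+1}\subseteq M_s\cup\{s\},\qquad M_s^j=M_a\cup\big(A_j\cap[a,s)\big)\subseteq M_s.\tag{2}$$

A *level-$j$ local rule* gives, for each epoch $s$, a predictor $F_s^j$ determined by the coins, the level-$j$ window containing $s$, and the indexed examples $(z_k)_{k\in M_s^j}$. It does not depend on the focus.

**Lemma 1.** *Suppose the predictor $f_s$ for epoch $s$ is a fixed function of $\mathrm{lev}(s,s^*)$ and the local predictors $F_s^j$ with $j\le\mathrm{lev}(s,s^*)$. Except on an event of probability at most $e^{-m(J+1)}$, these predictors, together with four changes of the flag, can be deployed using $12m(J+1)$ queries.*

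*Proof.* We have $\mathrm{lev}(k,s^*)\ge\min\{\mathrm{lev}(k,s),\mathrm{lev}(s,s^*)\}$. Hence $M_s^j\subseteq Q$ whenever $j\le\mathrm{lev}(s,s^*)$.

By (2), $f_s$ changes only after a queried epoch or at one of the $2J$ interior boundaries of the windows around $s^*$. We spend one dummy query on each change.

Given $s^*$, the size of $Q$ is a sum of independent indicators with mean at most $\mu:=m(J+1)$. Therefore $\Pr[|Q|>3\mu]\le e^{(e-1)\mu-3\mu}\le e^{-\mu}$. Outside this event we use at most $6\mu+2J+4\le12\mu$ queries. $\square$

The exceptional event is known at time zero, and on it we deploy a constant predictor.

Since $f_s$ is independent of the time drawn in epoch $s$, its loss on $z_s$ is an unbiased estimate of its average loss over that epoch, as in [1, Lemma 1]. The same holds for each fixed $h$. As $\mathbb E\inf\le\inf\mathbb E$, it suffices to bound the average regret on every fixed sequence $z=(z_1,\dots,z_n)$. Write
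$$\mathsf{OPT}(z):=\inf_{h\in\mathcal H}\frac1n\sum_{s=1}^n\ell(h(x_s),y_s).$$

We first treat a random sequence $z$ with a known, finitely supported law $P$, independent of the coins. Its **surrogate** $\tilde z$ is generated in order. Given the coins and $\tilde z_1,\dots,\tilde z_{s-1}$, draw
$$\tilde z_s\sim P\big(z_s\in\cdot\ \big|\ z_k=\tilde z_k\text{ for all }k\in M_s\big).$$
The surrogate forgets everything outside $M_s$, so its law may be very far from $P$. Nevertheless, $\mathcal H$ fits it almost as well.

**Lemma 2.** *The surrogate has the following properties.*

*(a) Given the coins, the restrictions of $\tilde z$ and $z$ to $M_s\cup\{s\}$ have the same law.*

*(b) Let $u_s$ be predictors determined by the coins and the indexed examples $(\tilde z_k)_{k\in A_j,\,k<s}$. There is a level-$j$ local rule which, evaluated on $\tilde z$, satisfies*
$$F_s^j(x)=\mathbb E\big[u_s(x)\ \big|\ \text{coins},\ (\tilde z_k)_{k\in M_a},\ \tilde z_a,\dots,\tilde z_n\big],$$
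*where $a$ is the first epoch of the level-$j$ window containing $s$.*

*(c) If $\ell(\cdot,y)$ is $\Lambda$-Lipschitz on an interval containing the values of $\mathcal H$, for every $y$, then*
$$\mathbb E\,\mathsf{OPT}(\tilde z)\le\mathbb E\,\mathsf{OPT}(z)+8\Lambda J\,\mathsf{Rad}_m.$$

*Proof.* Part (a) follows by induction from the first inclusion in (2).

For (b), the same inclusion gives $M_s\cap[1,a)\subseteq M_a$ for all $s\ge a$. Given the coins and $(\tilde z_k)_{k\in M_a}$, the sequences $\tilde z_{<a}$ and $\tilde z_{\ge a}$ are therefore independent. Integrate $\tilde z_{<a}$ out of $u_s$ under this conditional law. The result depends only on the coins, the window, and the examples in $M_a\cup(A_j\cap[a,s))=M_s^j$.

For (c), let
$$L_j(h,z):=\frac1{m4^j}\sum_{k\in A_j}\ell(h(x_k),y_k).$$
Since $A_0\subseteq M_n\cup\{n\}$, part (a) and averaging over the coins give
$$\mathbb E\inf_hL_0(h,\tilde z)=\mathbb E\inf_hL_0(h,z)\le\mathbb E\,\mathsf{OPT}(z).$$
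As $\mathsf{OPT}(\tilde z)=\inf_hL_J(h,\tilde z)$, it remains to compare consecutive levels. Summing over the level-$(j+1)$ windows $W$, we have
$$\sup_h\,(L_{j+1}-L_j)(h,\tilde z)\le\frac1{m4^{j+1}}\sum_W\sup_h\sum_{k\in A_{j+1}\cap W}(1-4\xi_{k,j})\,\ell(h(\tilde x_k),\tilde y_k).\tag{3}$$

Fix $W$. If $k,s\in W$, then $\mathrm{lev}(k,s)\ge j+1$, so membership of $k$ in $M_s$ does not involve $\xi_{k,j}$. Thus the coins $(\xi_{k,j})_{k\in W}$ are not consulted until all of $W$ has been generated. In particular, they are independent of $A_{j+1}\cap W$ and of the examples in $W$.

Condition on this set and these examples, and let $N:=|A_{j+1}\cap W|$. By Jensen's inequality, we may replace $1-4\xi_{k,j}$ with $4(\xi'_{k,j}-\xi_{k,j})$, where $\xi'$ is an independent copy. These differences are symmetric and take values in $\{0,\pm4\}$. The contraction inequality then bounds the expected inner supremum in (3) by
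$$4\Lambda N\,\mathsf{Rad}_N\le4\Lambda(N+m)\,\mathsf{Rad}_m.$$
Since $\mathbb EN=m$, the expectation of (3) is at most $8\Lambda\,\mathsf{Rad}_m$. Summing over $j<J$ proves (c). $\square$

The next lemma removes the assumption that $P$ is known.

**Lemma 3.** *Let $F$ range over tuples of local rules with values in a compact interval. For each $z$, let $\Phi(F,z)$ be a convex continuous function of finitely many values of $F$. Suppose that every finitely supported $P$ admits an $F$ with $\mathbb E_P\Phi(F,z)\le B$. Then some $F$ satisfies $\Phi(F,z)\le B$ for all $z$.*

*Proof.* The rules form a product of compact intervals, which is compact and convex. By the minimax theorem [15], any finitely many of the closed sets $\{F:\Phi(F,z)\le B\}$ intersect. By compactness, all of them intersect. $\square$

**Theorem 1.** *Let $\mathcal Y$ be countable, and let $\ell$ be $[0,1]$-valued, convex and $\Lambda$-Lipschitz in its first argument. If $\tau\le4^{-J}$ and $S\ge12m(J+1)$, then*
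$$\mathsf{excess}_\tau(\mathcal H,S)\le\frac{R(m4^J)}{m4^J}+8\Lambda J\,\mathsf{Rad}_m+e^{-m}.$$

*Proof.* Fix $P$ and run the discrete-time algorithm on the whole surrogate, obtaining predictors $u_s$. Let $F^J$ be the local rule given by Lemma 2(b). By Lemma 2(a) and Jensen's inequality,
$$\frac1n\sum_s\mathbb E\,\ell(F_s^J(x_s),y_s)\le\frac1n\sum_s\mathbb E\,\ell(u_s(\tilde x_s),\tilde y_s)\le\mathbb E\,\mathsf{OPT}(\tilde z)+\frac{R(n)}n,$$
where the left side evaluates the rule on $z$. By Lemmas 2(c) and 3, a single level-$J$ local rule has expected average regret at most $R(n)/n+8\Lambda J\,\mathsf{Rad}_m$ on every sequence.

Deploy this rule in the level-$J$ window of $s^*$. Turn the flag on during a uniformly random cyclic subinterval of that window of length $\tau T$. Every instant is then in service with probability $\tau$, independently of the rule's predictions. So the expected average loss in service equals the rule's expected average loss over the horizon. Lemma 1 accounts for the budget and the term $e^{-m}$. $\square$

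**Corollary 1.** *For classification, let $V:=\mathsf{VC}(\mathcal H)\ge1$, $D:=\mathsf{Ldim}(\mathcal H)<\infty$ and $L:=1+\log\min\{1/\tau,D/V\}$. Then*
$$\mathsf{excess}_\tau(\mathcal H,S)\le C\,L^{3/2}\sqrt{\frac{V+\tau D}{S}}.$$

*Proof.* We use $R(n)\le C\sqrt{Dn}$ from [4] and $\mathsf{Rad}_m\le C\sqrt{V/m}$ (see [16]). Take $J:=\lfloor\log_4\min\{1/\tau,D/V\}\rfloor$, so that $D/4^J\le4(V+\tau D)$. Apply Theorem 1 with $m:=\lfloor S/(12(J+1))\rfloor$. If $m=0$, the claim is trivial. $\square$

**Remark 1.** The rule $F^J$ is also a discrete-time learner that stores only the examples in $M_s$. Let $L:=1+\log(D/V)$. On oblivious sequences, it attains expected average regret $\varepsilon$ over a horizon of order $DL^2/\varepsilon^2$, while storing $O(VL^3/\varepsilon^2)$ examples in expectation. Their positions are chosen without looking at the data.

### 3.1 Oblivious Minimax Regret under Square Loss

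We now require predictions at all times.

**Theorem 2.** *For square loss, every class $\mathcal H\subset[-1,1]^{\mathcal X}$ and every $S\ge2$,*
$$\mathsf{regret}^o_T(\mathcal H,S)\le C\,T\log^3S\cdot\Big(\varphi_S+\mathsf{Rad}_S+\frac1S\Big).$$

The learner uses a coarse predictor throughout. Inside the level-$j$ window of the focus, it adds a correction for the $j$th scale of $\mathcal H$, magnified by $4^j$. We need two auxiliary lemmas, both proved in Appendix A.

**Lemma 4.** *If $D_\alpha<\infty$, there is a set $\mathcal G$ of maps from sequences of at most $n$ instances to $[-1,1]$, with $\log|\mathcal G|\le D_\alpha\log(4n/\alpha)$, such that the following holds. For every $h\in\mathcal H$ and every such sequence, some $g\in\mathcal G$ satisfies $|g(x_1,\dots,x_s)-h(x_s)|\le2\alpha$ for all $s$.*

We say that $g$ *tracks* $h$ along the sequence.

**Lemma 5.** *Let $(\mathcal F_s)$ be a filtration. Let $g_s(1),\dots,g_s(N)\in[-1,1]$ and $r_s\in[-3,3]$ be $\mathcal F_s$-measurable. Let $\zeta_s\sim\mathrm{Bernoulli}(\pi)$ be $\mathcal F_{s+1}$-measurable and independent of $\mathcal F_s$. For $0<\eta\le1/12$, let $u_s$ be the average of the $g_s(i)$ under the weights*
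$$W_s(i):=\prod_{k<s}\big(1+\eta\,\zeta_k\,r_k\,(g_k(i)-u_k)\big).$$
*Then*
$$\mathbb E\max_i\sum_{s=1}^n\Big[r_s(g_s(i)-u_s)-18\eta\,(g_s(i)-u_s)^2\Big]\le\frac{2\log N}{\eta\pi}.$$

*Proof of Theorem 2.* Round each label $y_s$ independently to $\pm2$, preserving its mean. This leaves the expected regret against each fixed $h$ unchanged, and makes the set of examples countable.

**Parameters.** Let $K$ be a large constant. We may assume $K\log^2S\cdot(\varphi_S+1/S)\le1/4$, since otherwise the theorem is trivial. Let $\varepsilon=4^{-J}$ be the smallest power of $1/4$ that is at least this quantity. Set
$$m:=\Big\lfloor\frac{S}{12(J+1)}\Big\rfloor,\qquad\alpha_j:=2^{-J-j},\qquad\pi_j:=\Pr[s\in A_j]=4^{j-J}.$$
For large $K$, we have $m\ge\max\{2,S/(C\log S)\}$ and $n\le S^2$. Also $\varphi_S<\varepsilon\le\alpha_j\le\sqrt\varepsilon$, so (1) gives
$$\frac{D_{\alpha_j}}S\le\max\Big\{\frac{\varphi_S^3}{\alpha_j^4},\varphi_S\Big\}\le\frac{\varphi_S\,\varepsilon^2}{\alpha_j^4}=\varphi_S16^j.$$
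For large $K$, the covers $\mathcal G_j$ given by Lemma 4 at the scales $\alpha_j$ therefore satisfy
$$\log|\mathcal G_j|\le m\varepsilon16^j.\tag{4}$$

Fix $P$. We work on its surrogate and omit tildes until the last step. Write $\langle a\rangle:=\frac1n\sum_sa_s$. Let $\mathcal F_s$ be generated by the surrogate up to epoch $s$ and the coins of epochs before $s$. The coins of epoch $s$ are independent of $\mathcal F_s$.

**Approximation from subsamples.** For $e\in\mathcal G_j$, define $e_s:=e((x_k)_{k\in A_j,k<s},x_s)$. Given $h$, choose $e^j\in\mathcal G_j$ that tracks $h$ along the subsequence indexed by $A_j$. Say that level $j$ *fails* at $s$ if $|e_s^j-h(x_s)|>6\alpha_j$.

To count failures, also choose $v\in\mathcal G_j$ that tracks $h$ along the full sequence, and put
$$B_s:=\mathbf 1\{|e^j_s-v(x_1,\dots,x_s)|>4\alpha_j\}.$$
Every failure has $B_s=1$, whereas $B_s=0$ for all $s\in A_j$.

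For any fixed pair in $\mathcal G_j^2$, the variable $B_s$ is $\mathcal F_s$-measurable, and hence
$$\mathbb E\prod_s\big(1-B_s\mathbf 1\{s\in A_j\}\big)e^{\pi_jB_s}\le1.$$
Let $Z_j$ be the maximum of $\sum_sB_s$ over the pairs whose $B_s$ vanish on $A_j$. Summing over pairs gives $\mathbb Ee^{\pi_jZ_j}\le|\mathcal G_j|^2$. Thus, simultaneously for all $h$, level $j$ fails at most $Z_j$ times, and
$$\frac{\mathbb EZ_j}n\le\frac{2\log|\mathcal G_j|}{n\pi_j}\le2\varepsilon4^j.\tag{5}$$

For $j\ge1$, put $\beta_j:=18\alpha_j$, and let $g_s^j$ be $(e_s^j-e_s^{j-1})/\beta_j$ clipped to $[-1,1]$. Clipping has no effect when neither level fails. Consider the remainder
$$h(x_s)-e_s^0-\sum_{j=1}^J\beta_jg_s^j.$$
Its absolute value is at most $6\varepsilon$ if no level fails, at most $48\alpha_j$ if the first failing level is $j\ge1$, and at most $20$ in all cases. Moreover, $(h(x_s)-e_s^0)^2\le36\varepsilon$ unless level $0$ fails.

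Let $b_s\in[-1,1]$ be any predictions and $r_s:=y_s-b_s$. We use
$$(y-b)^2-(y-h)^2=2r(h-b)-(h-b)^2,\qquad(h-b)^2\ge\tfrac12(e^0-b)^2-(h-e^0)^2.$$
They give, for every $h$,
$$\langle r^2\rangle-\langle(y-h(x))^2\rangle\le\Big\langle2r(e^0-b)-\tfrac12(e^0-b)^2\Big\rangle+\sum_{j=1}^J2\beta_j\langle rg^j\rangle+\mathsf{Err},\tag{6}$$
where $\mathsf{Err}:=C(\varepsilon+Z_0/n+\sum_{j\ge1}\alpha_jZ_j/n)$. Since $\alpha_j4^j=2^{j-J}$, inequality (5) yields $\mathbb E\,\mathsf{Err}\le C\varepsilon$.

**Learning each scale.** Define $b_s$ by Lemma 5, using the experts in $\mathcal G_0$, the residuals $r_s=y_s-b_s$, the indicators $\mathbf 1\{s\in A_0\}$ and $\eta=1/72$. By (4), the maximum over $e^0$ of the first term in (6) has expectation at most $288\varepsilon$.

For $j\ge1$, define $u_s^j$ by Lemma 5 with the same residuals. The experts are the clipped differences indexed by $\mathcal G_j\times\mathcal G_{j-1}$, the indicators are $\mathbf 1\{s\in A_j\}$, and $\eta=2^{j-J}/12$. Then
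$$\mathbb E\max_{g^j}\langle rg^j\rangle\le\mathbb E\langle ru^j\rangle+72\eta+\frac{4\varepsilon4^j}\eta=\mathbb E\langle ru^j\rangle+54\cdot2^{j-J}.$$
As $\beta_j2^{j-J}=18\varepsilon$, taking the supremum over $h$ in (6) gives
$$\mathbb E\langle r^2\rangle-\sum_{j=1}^J2\beta_j\,\mathbb E\langle ru^j\rangle\le\mathbb E\,\mathsf{OPT}(\tilde z)+CJ\varepsilon.\tag{7}$$

**Returning to the original sequence.** Viewed as a function of the current instance, $b_s$ is a level-$0$ local predictor $F_s^0$. Since $A_0\subseteq A_{j-1}\subseteq A_j$, the predictor $u_s^j$ depends only on the coins and the earlier examples in $A_j$. Let $F^j$ be its local version from Lemma 2(b), which takes values in $[-1,1]$.

Both $x_s$ and $r_s$ are measurable with respect to the conditioning in Lemma 2(b). Hence $\mathbb E[r_su_s^j]=\mathbb E[r_sF_s^j(x_s)]$. After this substitution, the epoch-$s$ terms on the left of (7) involve only the examples in $M_s\cup\{s\}$. By Lemma 2(a), their expectations are the same on the original sequence $z$.

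On $z$, we predict with
$$f_s:=F_s^0+\sum_{j=1}^{\mathrm{lev}(s,s^*)}4^j\beta_jF_s^j.\tag{8}$$
The $j$th correction is present with probability $4^{-j}$, which cancels its magnification. If $\mathrm{lev}(s,s^*)=j$, the total correction is at most $36\cdot2^{j-J}$ in absolute value. Its second moment is therefore at most
$$\sum_{j=1}^J4^{-j}\cdot36^2\cdot4^{j-J}=36^2J\varepsilon.$$
Expanding the square, and applying (7) and Lemma 2(c) with $\Lambda=6$, we obtain
$$\mathbb E\langle(y-f(x))^2\rangle-\mathbb E\,\mathsf{OPT}(z)\le CJ\varepsilon+48J\,\mathsf{Rad}_m.$$

The loss of (8) is convex in $(F^0,\dots,F^J)$. Lemma 3 thus gives one tuple of rules that satisfies this bound on every sequence. Clipping $f_s$ to $[-2,2]$ can only reduce the loss. The exceptional event of Lemma 1 costs at most $16e^{-m(J+1)}\le16\varepsilon$.

Finally, $J\le\log S$ and $\mathsf{Rad}_m\le(S/m)\mathsf{Rad}_S\le C\log S\cdot\mathsf{Rad}_S$. Substituting the value of $\varepsilon$ completes the proof. $\square$

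### 3.2 Lower Bounds

The following bounds allow query times that depend arbitrarily on earlier answers.

**Theorem 3.** *For every class $\mathcal H$ and every $S\ge1$:*

*(a) For square loss,*
$$\mathsf{regret}^o_T(\mathcal H,S)\ge T\Big(\frac{\varphi_S}{32}-\frac{\log(2S+1)}S\Big).$$

*(b) For classification,*
$$\mathsf{excess}_\tau(\mathcal H,S)\ge\frac1{16}\min\Big\{1,\sqrt{\frac{\mathsf{VC}(\mathcal H)+\tau\cdot\mathsf{Ldim}(\mathcal H)}S}\Big\}.$$

We rescale to $T=1$ and use random streams that are constant on $N$ equal *cells*, as in [1, Appendix D]. The cells are independent given a vector $\sigma$ of uniform signs. A lower bound on the average regret then holds for some realization of the stream.

In each cell, we evaluate the predictor and flag determined by the queries made before that cell begins. These differ from the actual ones on at most $S$ cells. The resulting error vanishes as $N\to\infty$, and we omit it.

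**Lemma 6.** *Split the cells into $D$ equal consecutive phases. Let $\sigma$ be uniform on $\{\pm1\}^D$, and let $y_0$ be a function of $\sigma$ with at most $e^\lambda$ values. Suppose that the law of a cell in phase $i$ depends only on $(\sigma_{\le i},y_0)$. Suppose also that its KL divergence from some law determined by $(\sigma_{<i},y_0)$ is at most $\rho^2$.*

*For a cell $c$ in phase $i$, let $\mathcal V_c$ consist of $\sigma_{<i}$, $y_0$, the learner's random seed, and all answers received before $c$. Then $\mu_c:=\mathbb E[\sigma_i\mid\mathcal V_c]$ satisfies*
$$\frac1N\sum_c\mathbb E\mu_c^2\le\frac{2(S\rho^2+\lambda)}D.$$

*Proof.* Write $\mathrm I$ for mutual information. Pinsker's inequality gives $\mathbb E\mu_c^2\le2\,\mathrm I(\sigma_i;\mathcal V_c)$. At the start of phase $i$, this information equals $\mathrm I(\sigma_i;y_0\mid\sigma_{<i})$.

Whether $c$ is queried is determined by $\mathcal V_c$. By the chain rule and the KL assumption, passing that cell adds at most $\rho^2\Pr[c\text{ is queried}]$. If $S_i$ queries fall in phase $i$, then throughout the phase
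$$\mathrm I(\sigma_i;\mathcal V_c)\le\mathrm I(\sigma_i;y_0\mid\sigma_{<i})+\rho^2\,\mathbb ES_i.$$
The right sides sum over $i$ to at most $\lambda+S\rho^2$. $\square$

*Proof of Theorem 3(a).* Fix $\alpha$ and a shattered $\alpha$-gapped tree of finite depth $D\ge1$. Choose a hypothesis $h_\sigma$ for each path $\sigma$. Fix any instance $x_0$, and let $y_0$ be $h_\sigma(x_0)$ rounded to the nearest multiple of $1/S$. We may then take $\lambda=\log(2S+1)$. Set
$$d:=D/S,\qquad\rho:=\min\{1,(\alpha d/8)^{1/3},(d/8)^{1/2}\},\qquad\kappa:=\rho\min\{\alpha,\rho\}.$$

Suppose the $i$th node on the path has instance $x$ and edge values $v\pm\delta$, where $\alpha\le\delta\le1$. Put $\theta:=\max\{\rho,\delta\}$ and $\omega:=(\rho/\theta)^2$. With probability $\omega$, a cell in phase $i$ shows $(x,v+\zeta)$, where $\zeta\in\{\pm1\}$ has mean $\sigma_i\theta$. Otherwise it shows $(x_0,y_0)$. The KL divergence from the version with unbiased $\zeta$ is at most $\omega\theta^2=\rho^2$, so Lemma 6 applies.

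Given $\mathcal V_c$, the learner's expected loss on the cell is at least
$$\omega(1-\theta^2\mu_c^2)=\omega-\rho^2\mu_c^2.$$
On the other hand, $h_\sigma(x)=v+\sigma_i\delta'$ with $\delta'\in[\delta/2,3\delta/2]$. Since $\theta\ge\delta$, checking the two endpoints gives
$$2\theta\delta'-\delta'^2\ge\tfrac34\theta\delta.\tag{9}$$
Also $\omega\theta\delta=\rho\min\{\delta,\rho\}\ge\kappa$. The expected loss of $h_\sigma$ is therefore at most $\omega-\frac34\kappa+\frac1{4S^2}$. By Lemma 6, the regret is at least
$$\frac34\kappa-\frac{2\rho^2(S\rho^2+\lambda)}D-\frac1{4S^2}.$$

If $S\rho^2\ge\lambda$, the middle term is at most $4\rho^4/d\le\kappa/2$. If $S\rho^2<\lambda$, then $\kappa<\lambda/S$, while a realizable stream shows that the minimax regret is nonnegative. In both cases it is at least $\kappa/4-\lambda/S$.

Both $\alpha\sqrt d$ and $(\alpha d)^{2/3}$ are weighted geometric means of $(\alpha^4d)^{1/3}$ and $d$. It follows that $\kappa\ge\frac18\min\{\alpha,(\alpha^4d)^{1/3},d\}$. Taking the supremum over $D\le D_\alpha$ and over $\alpha$ proves (a). $\square$

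*Proof of Theorem 3(b).* First take a shattered Littlestone tree of finite depth $D$ and a uniform path $\sigma$. Phase $i$ shows the $i$th node, with a label that agrees with the path with probability $(1+\rho)/2$. A hypothesis realizing the path has expected error $(1-\rho)/2$. The learner's conditional error on cell $c$ is at least $(1-\rho|\mu_c|)/2$.

By Cauchy–Schwarz and Lemma 6 with $\lambda=0$, the expected average of $|\mu_c|$ over the service time is at most $\sqrt{2S\rho^2/(\tau D)}$. Taking $\rho=\min\{1,\sqrt{\tau D/(8S)}\}$ gives excess error at least $\rho/4$.

Next take $V$ shattered points with uniform target signs $\sigma_1,\dots,\sigma_V$. Each cell shows a uniform point, with its target label retained with probability $(1+\rho)/2$. Let $\bar\mu_i$ be the posterior mean of $\sigma_i$ after all queries. The answers carry information at most $S\rho^2$ about $\sigma$. Independence of the signs and Pinsker's inequality then give $\sum_i\mathbb E\bar\mu_i^2\le2S\rho^2$.

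At any earlier time, the absolute posterior mean of $\sigma_i$ is at most the conditional expectation of $|\bar\mu_i|$. The flag is determined by the past, and the total service time is fixed. So the expected error in service is at least
$$\frac12-\frac\rho{2V}\sum_i\mathbb E|\bar\mu_i|\ge\frac12-\frac\rho2\sqrt{\frac{2S\rho^2}V}.$$
Taking $\rho=\min\{1,\sqrt{V/(8S)}\}$ again gives excess error at least $\rho/4$. The larger of the two bounds proves (b). $\square$

**Corollary 2.** *Let $q>2$ and $2\le p\le q$, and put $q^*:=\max\{1+q/2,\,q-1\}$. Suppose that $D_\alpha=\tilde\Theta(\alpha^{-q})$ and $\mathsf{Rad}_m=\tilde O(m^{-1/p})$. Then, for square loss,*
$$\tilde\Omega\big(T\cdot S^{-1/q^*}\big)\le\mathsf{regret}^o_T(\mathcal H,S)\le\tilde O\big(T\cdot S^{-1/\max\{p,q^*\}}\big).$$
*For every such pair $(p,q)$, some class satisfying these assumptions attains the upper bound up to logarithms.*

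*Proof.* Substitute $D_\alpha=\alpha^{-q}$ in (1). For $q\le4$, the supremum occurs where the last two terms meet, at $\alpha\asymp S^{-1/(q+2)}$. For $q\ge4$, it occurs where the first two meet, at $\alpha\asymp S^{-1/(q-1)}$. Thus $\varphi_S=\tilde\Theta(S^{-1/q^*})$, and Theorems 2 and 3 give the displayed bounds. The last claim is proved in Appendix B. $\square$

**Remark 2.** Neither discrete time nor adaptive streams allow this improvement in general. If $D_\alpha\ge S$, following a random path with labels $v+\sigma_i$ gives $R(S)/S\ge3\alpha/4$, by (9) with $\theta=1$. Hence $R(S)/S=\tilde\Omega(S^{-1/q})$.

For the adaptive model of [1], where Nature may change the stream after each query, assume that all hypotheses vanish at some $x_0$ and that $D_\alpha\ge2S$. Use $2S$ phases with these labels. When a query arrives, show $(x_0,0)$ for the rest of its phase. Before that query, the learner's behavior is independent of $\sigma_i$, and at least half of the phases receive no query. The regret is therefore at least $3\alpha T/8$.

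For example, the isotonic class in Appendix B with $q=4$ has oblivious regret $\tilde\Theta(T\cdot S^{-1/3})$ and adaptive regret $\Omega(T\cdot S^{-1/4})$.

## 4 Discussion

On an oblivious stream, the learner does not need to observe the history that an online algorithm would have processed. A data-independent sample of batch size, up to logarithms, is enough. In classification, this lets the Littlestone cost shrink with the service time. Under square loss, it lowers the full-time regret of every class in Corollary 2 with $p<q$.

Two questions remain open. First, Lemma 3 proves that good local rules exist but does not compute them. Explicit rules, even for halfspaces of bounded precision, would be of interest. Second, when the Rademacher term dominates $\varphi_S$, we prove tightness only for the hardest classes with the given exponents. We do not know whether that term can always be replaced by the class's own i.i.d. minimax excess risk.

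## A Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* This is the expert construction of [3], applied to the gapped dimension of [7].

For a nonempty subclass $\mathcal U$ and an instance $x$, call a value $a$ *heavy* if $\{h\in\mathcal U:[h(x)]_\alpha=a\}$ has the same dimension as $\mathcal U$. Two heavy values differ by at most $\alpha$, since otherwise they would give a deeper shattered tree.

An expert is indexed by a list of at most $D_\alpha$ pairs, each consisting of a round and a grid value, with distinct rounds. It starts with $\mathcal U=\mathcal H$. In an unlisted round, it predicts the smallest heavy value, or $0$ if there is none or $\mathcal U$ is empty. In a listed round, it predicts the listed value $a$ and restricts $\mathcal U$ to the hypotheses with $[h(x)]_\alpha=a$.

To track $h$, list each round in which the default prediction differs from $[h(x)]_\alpha$ by at least $2\alpha$, together with the value $[h(x)]_\alpha$. That value is not heavy, so the dimension drops while $h$ stays in $\mathcal U$. This happens at most $D_\alpha$ times. All predictions are within $3\alpha/2$ of $h$.

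The number of lists is at most $(n(2/\alpha+1)+1)^{D_\alpha}\le(4n/\alpha)^{D_\alpha}$. $\square$

*Proof of Lemma 5.* Put $a_s(i):=r_s(g_s(i)-u_s)$, so that $|\eta a_s(i)|\le1/2$. The definition of $u_s$ gives $\sum_iW_s(i)a_s(i)=0$. Hence the weights always sum to $N$, and $W_{n+1}(i)\le N$.

For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Therefore
$$\mathbb E\Big[\frac1{1+\eta\zeta_sa_s(i)}\ \Big|\ \mathcal F_s\Big]\le\exp\big(-\pi\eta\,(a_s(i)-2\eta a_s(i)^2)\big).$$
Let $G_i:=\sum_s(a_s(i)-2\eta a_s(i)^2)$. Iterating gives $\mathbb E[e^{\pi\eta G_i}/W_{n+1}(i)]\le1$, and so $\mathbb Ee^{\pi\eta G_i}\le N$.

Summing over $i$ and applying Jensen's inequality yields $\pi\eta\,\mathbb E\max_iG_i\le2\log N$. The lemma follows from $a_s(i)^2\le9(g_s(i)-u_s)^2$. $\square$

## B Classes Attaining the Rates of Corollary 2

**An isotonic class.** Fix $q>2$ and let $\psi(u):=(\log(e/u))^{-1/(q-1)}$ for $0<u\le1$. The function $\psi$ is increasing, $\psi(u)/u$ is decreasing, and $\psi(u)\ge u$. Let $\mathcal M_q$ consist of the nondecreasing maps $h:\mathbb Q\cap[0,1]\to[0,1]$ with $h(0)=0$ and modulus of continuity $\psi$.

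These functions are mixtures of thresholds, so $\mathsf{Rad}_m=O(m^{-1/2})$. We show that $D_\alpha=\Theta(\alpha^{-q})$.

For the upper bound, record where $h$ crosses each of $O(1/\alpha)$ levels, on a grid of mesh $\exp(-O(\alpha^{1-q}))$. This gives a uniform $\alpha/3$-net of logarithmic size $O(\alpha^{-q})$. A shattered tree of depth $D$ provides $2^D$ hypotheses at pairwise uniform distance at least $\alpha$. Hence $D=O(\alpha^{-q})$.

For the lower bound, let $\alpha$ be small, and take $1/(8\alpha)$ intervals of length $4\alpha$ separated by gaps of the same length. Split each into $2^k$ equal pieces, where $k=\Theta(\alpha^{1-q})$ is the largest integer with $\psi(4\alpha2^{-k})\ge2\alpha$. Choose one piece in each interval. Let $h$ rise linearly by $2\alpha$ on each chosen piece and be constant elsewhere.

A segment of length $u$ that meets one rise changes $h$ by at most $\psi(u)$, by the monotonicity properties of $\psi$. If it meets $i\ge2$ rises, the change is at most $2\alpha i\le4\alpha(i-1)\le u\le\psi(u)$. Thus $h\in\mathcal M_q$. Binary search for the chosen pieces gives a shattered tree of depth $k/(8\alpha)=\Omega(\alpha^{-q})$.

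By the displayed bounds of Corollary 2, $\mathcal M_q$ has regret $\tilde\Theta(T\cdot S^{-1/q^*})$. This settles the case $p\le q^*$.

**The batch term.** For $k\ge1$, let $d_k:=\lceil2^{kp}\rceil$, and add a disjoint copy of $\mathbb F_2^{d_k}$ to the domain. Extend the members of $\mathcal M_q$ by zero. For each $k$ and each $w\in\mathbb F_2^{d_k}$, add the hypothesis equal to $2^{-k}(-1)^{w\cdot x}$ on the $k$th copy and to zero elsewhere.

The new hypotheses have uniform entropy $O(\alpha^{-p})$, so the enlarged class still has $D_\alpha=\Theta(\alpha^{-q})$. The finite-class bound on Rademacher averages gives
$$\mathsf{Rad}_m\le O(m^{-1/2})+\sum_k2^{-k}\min\{1,\sqrt{2d_k/m}\}=\tilde O(m^{-1/p}).$$

Take the smallest $k$ with $d_k\ge2S$, and draw $w$ uniformly. Fill the cells with independent uniform $x\in\mathbb F_2^{d_k}$, labeled $(-1)^{w\cdot x}$. With probability at least $1-2^{-S}$, a new instance lies outside the span of those queried. Its label is then uniform given the learner's observations.

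The learner's expected average loss is thus at least $1-2^{-S}$, while one hypothesis has loss $(1-2^{-k})^2\le1-2^{-k}$. For large $S$, the regret is at least $T(2^{-k}-2^{-S})=\Omega(T\cdot S^{-1/p})$. This completes the proof of Corollary 2. $\square$
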